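# Rare States and Exact Nash Equilibria in Extended Network Games in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-player games behind discrete-time extended graphon mean-field games. The horizon and the state space are finite, actions and aggregates are scalar, and policies depend only on time and on the player's own state. The coefficients are $C^2$ and the Bellman objective is strongly concave. Mean-field theory provides approximate Nash equilibria of such games, and we ask whether exact ones exist. We prove that they do, on every network with sufficiently many players, if the transition probabilities extend to a real analytic or quasi-analytic transition kernel on a neighborhood of their domain. No smallness, monotonicity or strict positivity is assumed. The threshold is sharp: every non-quasi-analytic Denjoy–Carleman class contains the kernel of a model whose mean-field game is contractive and whose game on the complete network has no equilibrium for any $N\ge3$. Analytic probabilities that vanish linearly at an endpoint of the action interval can have the same effect. The existence proof rests on a concentration inequality that holds conditionally on a player's state, however improbable that state is. Under the same hypotheses, every isolated graphon mean-field equilibrium of nonzero index is a limit of exact equilibria.

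## 1 Introduction

**Motivation.** Amini, Cao, Dayanıklı, Laurière, Shao and Sulem [1] introduced graphon games in discrete time with finitely many states, an interval of actions, and a scalar aggregate of the neighbors' states and actions. Under strong concavity and further conditions, they construct a graphon mean-field equilibrium (GMFE). They also show that a GMFE policy that is Lipschitz in the label is nearly optimal for most players of a large network.

Their finite game has a simple form. A policy is a point of a cube, payoffs are continuous, and every one-step mean-field problem is strongly concave. It is natural to expect that a large game of this kind has an *exact* Nash equilibrium, at least when the mean-field problem is a contraction.

The obstacle is that a player's transitions depend on the aggregate, so her state is a signal about the other players. Her early actions determine what this signal means, and her payoff need not be concave in her policy. Concentration of measure shows that typical states carry little information. This suffices for approximate equilibria, which may ignore rare states. An exact equilibrium must be optimal at every state of positive probability, and a rare state may reveal a large deviation of the population.

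**Literature review.** Most results linking mean-field and finite games concern approximate equilibria. See [15, 18] in discrete time, [1, 5, 12] for graphon models, and [6] for a stronger, uniform notion of approximation. Saldi, Başar and Raginsky [15] point out that there is no general existence theory for exact equilibria under decentralized information.

Exact equilibria are studied in [9, 19] when players observe the empirical distribution. It is also shown in [19] that a player who sees only her own state generally does not face a Markov decision process. Cirant, Jackson and Redaelli [4] study equilibria in own-state policies for monotone differential games with decoupled dynamics, where the states are independent. They propose coupled dynamics as a direction for further work [4, Section 1.5]. For static anonymous games, Carmona and Podczeck [3] obtain exact pure equilibria of generic large games. On the negative side, Wichardt [17] showed that a game with imperfect recall may have no equilibrium in behavior strategies.

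To our knowledge, neither an existence theorem for own-state policies with coupled, degenerate transitions on arbitrary networks, nor a counterexample in the strongly concave contractive regime, has appeared in the literature.

**Contributions and structure.** All our results concern $C^2$ models with a strongly concave Bellman objective (Assumption A). Equilibria and deviations are taken in the own-state Markov policies of [1].

1. We prove that exact equilibria exist on all large networks, under two conditions on how transition probabilities may vanish (Theorem 3.7). Sparse networks normalized by a large degree bound are included. The main tool is Proposition 3.4, a conditional concentration inequality whose constant does not depend on the probability of the conditioning event.
2. We show that neither condition can be dropped, even under the contraction hypothesis of [1] (Theorem 4.1). Among kernels that extend to a neighborhood of their domain, a Denjoy–Carleman class therefore guarantees existence exactly when it is quasi-analytic (Theorem 4.3).
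3. Under the two conditions, we prove that exact equilibria accumulate only at GMFEs, and that they approximate every isolated GMFE of nonzero index (Theorem 5.1).

We do not address uniqueness in the finite game or the size of the threshold on the number of players.

Section 2 describes the model. Sections 3 and 4 treat existence and non-existence, and Section 5 treats the graphon limit. The preliminary results are proved in Appendix A.

## 2 Network Games

### 2.1 The model

Let $\mathcal T=\{0,\dots,T-1\}$ and $[N]=\{1,\dots,N\}$.

**Definition 2.1.** A *model* consists of

- a finite state space $\mathcal X$ and an initial law $\mu_{\rm init}$;
- nondegenerate compact intervals $\mathcal A$ of actions and $\mathcal Z\ni0$ of aggregates;
- interaction functions $\varphi_t:\mathcal X\times\mathcal A\to\mathcal Z$;
- transition kernels $P_t(y\mid x,a,z)$ and running rewards $r_t(x,a,z)$, for $t\in\mathcal T$ and $(a,z)\in\mathcal A\times\mathcal Z$;
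- a terminal reward $r_T(x)$.

A *network of scale* $n\ge2$ is a symmetric matrix $\zeta\in[0,1]^{N\times N}$ with at most $n$ nonzero entries in each row. The setting of [1, Section 5] is $n=N$, with $\zeta$ arbitrary. The *complete network* has $n=N$ and $\zeta_{ij}=\mathbf 1_{i\ne j}$.

The policy set of a player is $\Pi=\mathcal A^{\mathcal T\times\mathcal X}$. Given a profile $\boldsymbol\pi=(\pi^1,\dots,\pi^N)\in\Pi^N$, define for $\mathbf x,\mathbf y\in\mathcal X^N$
$$
Z^i_t(\mathbf x)=\frac1n\sum_{j}\zeta_{ij}\,\varphi_t\big(x^j,\pi^j_t(x^j)\big)\in\mathcal Z,\qquad
K_t(\mathbf x,\mathbf y)=\prod_jP_t\big(y^j\mid x^j,\pi^j_t(x^j),Z^j_t(\mathbf x)\big).
$$
The state vector $\mathbf X_t$ is the Markov chain with initial law $\mu_{\rm init}^{\otimes N}$ and kernels $K_t$. Player $i$ receives
$$
J^i(\boldsymbol\pi)=\mathbb E\Big[\sum_{t\in\mathcal T}r_t\big(X^i_t,\pi^i_t(X^i_t),Z^i_t(\mathbf X_t)\big)+r_T(X^i_T)\Big].
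$$

**Definition 2.2.** A *best response* to $\boldsymbol\pi^{-i}$ is a maximizer of $J^i(\cdot,\boldsymbol\pi^{-i})$ over $\Pi$. A profile is a *Nash equilibrium* if every player uses a best response.

### 2.2 Notation

For $g:\mathcal X^N\to\mathbb R$, let $\operatorname{osc}_jg$ be the largest change of $g$ caused by changing the $j$th coordinate. Set
$$
[g]=\max\Big\{\sum_j\operatorname{osc}_jg,\ n\max_j\operatorname{osc}_jg\Big\},\qquad \eta_n=\sqrt{\frac{\log n}{n}}.
$$
The mean aggregate path of player $i$ is $\bar z^i=(\mathbb E Z^i_t(\mathbf X_t))_{t\in\mathcal T}$. She *reaches* $(t,x)$ if $\mathbb P(X^i_t=x)>0$.

## 3 Existence of exact Nash equilibria

### 3.1 Assumptions and preliminary results

For $V\in\mathbb R^{\mathcal X}$, let
$$
f_t(z,V,x,a)=r_t(x,a,z)+\sum_yP_t(y\mid x,a,z)V(y).
$$

**Assumption A (Smoothness and strong concavity).** The functions $r_t,P_t$ are $C^2$ in $(a,z)$, and $\varphi_t$ is $C^2$ in $a$. All rewards are bounded by $C_r$ in absolute value. There is $\lambda>0$ such that $\partial^2_{aa}f_t\le-\lambda$ whenever $\|V\|_\infty\le TC_r$.

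The concavity requirement follows from Assumption 3 of [1], by [1, Lemma 3.2]. The smoothness requirement is stronger than the one in [1].

For $\mathbf z\in\mathcal Z^{\mathcal T}$, set $V^{\mathbf z}_T=r_T$ and $V^{\mathbf z}_t(x)=\max_af_t(z_t,V^{\mathbf z}_{t+1},x,a)$. Let $\pi^{\mathbf z}_t(x)$ be the unique maximizer. We call $\pi^{\mathbf z}$ the *Bellman policy*. By strong concavity it is Lipschitz in $\mathbf z$, as in [1, Lemmas 3.3–3.5].

**Assumption B (Bounded Fisher information).** Each function $\sqrt{P_t(y\mid x,a,z)}$ is Lipschitz in $(a,z)$. If $\varphi$ does not depend on the action, we only require it to be Lipschitz in $a$, uniformly in $z$.

**Assumption C (Polynomial type).** There are an integer $k_0\ge0$, a constant $\Lambda\ge1$ and transition kernels $\widetilde P_t(y\mid x,a,z)$, polynomial in $z$ of degree at most $k_0$, such that
$$
\Lambda^{-1}\widetilde P_t\le P_t\le\Lambda\widetilde P_t\qquad\text{on }\mathcal A\times\mathcal Z.
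$$
No regularity of $\widetilde P_t$ in $a$ is required.

**Example 3.1.** Strictly positive $C^2$ kernels, such as the softmax kernels of [1, Example 3.1], satisfy B and C with $k_0=0$. For a degenerate example, take an epidemic model with $\mathcal A\subset(0,1)$, $\mathcal Z=[0,1]$, $\varphi$ the indicator of infection, infection probability $az$ and a constant recovery probability. It satisfies B and C with $k_0=1$.

Let $M=(M_m)_{m\ge0}$ be a positive log-convex sequence. We say that the kernel is *of class $C^M$* if it extends to a transition kernel on an open rectangle containing $\mathcal A\times\mathcal Z$, on which
$$
|\partial^\alpha_{(a,z)}P_t|\le L^{|\alpha|+1}M_{|\alpha|}
$$
for some $L$ and all multi-indices $\alpha$. The extended entries must be nonnegative and sum to one. The class is *quasi-analytic* if $\sum_mM_m/M_{m+1}=\infty$. The real analytic class, $M_m=m!$, is an example.

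**Proposition 3.2.** *A kernel of class $C^M$ satisfies Assumption B. If the class is quasi-analytic, it also satisfies Assumption C.*

*Proof.* See Section A.1. ∎

From now on, $C,c>0$ denote constants that may change from line to line. They depend only on $T,|\mathcal X|,\mathcal A,\mathcal Z$, bounds on the $C^2$ norms of the coefficients, and the constants in A–C. In particular, they do not depend on the network, the policies or $\mu_{\rm init}$.

**Lemma 3.3.** *Suppose A holds. Then $[K_tg]\le C[g]$. If $\mathbb E$ and $\mathbb E'$ correspond to profiles that differ in one player's policy, then $|\mathbb Eg(\mathbf X_t)-\mathbb E'g(\mathbf X_t)|\le C[g]/n$.*

*Proof.* See Section A.2. ∎

**Proposition 3.4 (Concentration at rare states).** *Suppose A and C hold. For every network, every profile and all $i,t,x,g$,*
$$
\mathbb E\Big[\mathbf 1_{X^i_t=x}\big(g(\mathbf X_t)-\mathbb Eg(\mathbf X_t)\big)^2\Big]\le C\,[g]^2\,\eta_n^2\;\mathbb P(X^i_t=x).
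$$

*Proof.* See Section A.3. ∎

Unconditional Gaussian concentration would give $\log(2/\mathbb P(X^i_t=x))$ in place of $\log n$, and that quantity is not bounded over policies and networks.

Now fix a profile and a player $i$, and write $\pi=\pi^i$ and $m_t(x)=\mathbb P(X^i_t=x)$. Let $W_t(\mathbf x)$ be her expected reward from time $t$ on, starting from $\mathbf X_t=\mathbf x$. Let $Q_t(\mathbf x,a)$ be the same reward when her action at time $t$ is replaced by $a$. Set
$$
q_t(\mathbf x)=\partial_aQ_t\big(\mathbf x,\pi_t(x^i)\big),\qquad \bar q_t(x)=\mathbb E\big[q_t(\mathbf X_t)\mid X^i_t=x\big]\quad\text{if }m_t(x)>0.
$$
If she deviates to $\pi'$, we write $\mathbb E'$ and $m'_t$ for the new expectation and marginals. Telescoping $W_t$ gives the performance difference identity of [11]:
$$
J^i(\pi',\boldsymbol\pi^{-i})-J^i(\boldsymbol\pi)=\sum_{t\in\mathcal T}\mathbb E'\big[Q_t(\mathbf X_t,\pi'_t(X^i_t))-Q_t(\mathbf X_t,\pi_t(X^i_t))\big].\tag{1}
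$$
Changing only the entry $\pi_t(x)$ does not change the law of $\mathbf X_t$. Hence a best response satisfies
$$
(a-\pi_t(x))\,\bar q_t(x)\le0\qquad\text{for all }a\in\mathcal A,\text{ whenever }m_t(x)>0.\tag{2}
$$

**Lemma 3.5.** *Suppose A and C hold. Then:*

*(i) $\partial^2_{aa}Q_t(\mathbf x,a)\le-\lambda+C/n$ for all $t,\mathbf x,a$.*

*(ii) If $m_t(x)>0$, then for every $\pi'\in\Pi$,*
$$
\mathbb E'\big[\mathbf 1_{X^i_t=x}\,(q_t(\mathbf X_t)-\bar q_t(x))^2\big]\le C\eta_n^2\,m'_t(x).
$$

*Proof.* See Section A.4. ∎

**Lemma 3.6.** *Suppose A–C hold. If $\pi^i$ is a best response to $\boldsymbol\pi^{-i}$, then $|\pi^i_t(x)-\pi^{\bar z^i}_t(x)|\le C\eta_n$ at every $(t,x)$ that player $i$ reaches.*

*Proof.* See Section A.5. ∎

### 3.2 Existence theorem

**Theorem 3.7.** *Suppose A–C hold. There is $n_0$, depending only on the model, such that the game on every network of scale $n\ge n_0$ has a Nash equilibrium. Moreover, every Nash equilibrium satisfies*
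$$
|\pi^i_t(x)-\pi^{\bar z^i}_t(x)|\le C\sqrt{\log n/n}
$$
*for every player $i$ and every $(t,x)$ that she reaches.*

*Proof.* The estimate is Lemma 3.6. We prove existence in three steps.

**Step 1. Trembles.** In the spirit of Selten [16], for $0<\varepsilon\le1/n$ we replace $P_t$ and $\mu_{\rm init}$ by
$$
P^\varepsilon_t=(1-\varepsilon)P_t+\varepsilon/|\mathcal X|,\qquad \mu^\varepsilon_{\rm init}=(1-\varepsilon)\mu_{\rm init}+\varepsilon/|\mathcal X|.
$$
Assumptions A–C hold with the same constants. For A, the new objective is $f_t(z,(1-\varepsilon)V,x,a)$ plus a term independent of $(a,z)$. For B, the map $s\mapsto\sqrt{(1-\varepsilon)s^2+\varepsilon/|\mathcal X|}$ is $1$-Lipschitz. For C, we perturb $\widetilde P_t$ in the same way. In the perturbed game, every player reaches every $(t,x)$ under every profile.

**Step 2. Best responses in the perturbed game are unique.** Let $\pi,\pi'$ be best responses to the same $\boldsymbol\pi^{-i}$. Let $\rho_t,\rho'_t$ be the corresponding laws of $\mathbf X_t$, and $K_t,K'_t$ the corresponding kernels. Set
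$$
\Delta_t(x)=\pi'_t(x)-\pi_t(x),\qquad D^2=\sum_{t,x}\big(m_t(x)+m'_t(x)\big)\Delta_t(x)^2.
$$

We use the Hellinger distance $H(\rho,\rho')=\|\sqrt\rho-\sqrt{\rho'}\|_2$. It does not increase under a Markov kernel, and its square is jointly convex and subadditive over product measures. The deviation changes $Z^j_t(\mathbf x)$ by at most $C\zeta_{ij}|\Delta_t(x^i)|/n$, and not at all if $\varphi$ is independent of the action. Assumption B therefore gives
$$
H^2\big(K_t(\mathbf x,\cdot),K'_t(\mathbf x,\cdot)\big)\le C\Delta_t(x^i)^2\Big(1+\sum_j\frac{\zeta_{ij}^2}{n^2}\Big)\le C\Delta_t(x^i)^2.
$$
It follows that
$$
H(\rho_{t+1},\rho'_{t+1})\le H(\rho_tK_t,\rho'_tK_t)+H(\rho'_tK_t,\rho'_tK'_t)\le H(\rho_t,\rho'_t)+CD.
$$
Since $\rho_0=\rho'_0$, we obtain
$$
H(\rho_t,\rho'_t)\le CD\qquad\text{for all }t.\tag{3}
$$

For large $n$, Lemma 3.5(i) gives $\partial^2_{aa}Q_t\le-\lambda/2$. The left side of (1) is zero, so
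$$
\frac\lambda4\sum_{t,x}m'_t(x)\Delta_t(x)^2\le\sum_{t,x}\Delta_t(x)\sum_{\mathbf x:\,x^i=x}\rho'_t(\mathbf x)q_t(\mathbf x).\tag{4}
$$
Fix $(t,x)$ and drop it from the notation, with sums running over $\{\mathbf x:x^i=x\}$. We have $\Delta\bar q\le0$ by (2), and $\sum\rho\,(q-\bar q)=0$. The Cauchy–Schwarz inequality, (3) and Lemma 3.5(ii) yield
$$
\begin{aligned}
\Delta\sum\rho'q&\le\Delta\sum(\rho'-\rho)(q-\bar q)\\
&\le|\Delta|\,H(\rho,\rho')\Big(2\sum(\rho+\rho')(q-\bar q)^2\Big)^{1/2}\\
&\le C\eta_n\,D\,|\Delta|\sqrt{m+m'}\ \le\ C\eta_nD^2.
\end{aligned}
$$
Insert this bound in (4), exchange the roles of $\pi$ and $\pi'$, and add the two inequalities. The result is $\lambda D^2/4\le C\eta_nD^2$. Thus $D=0$ for $n\ge n_0$, with $n_0$ independent of $\varepsilon$. All $m_t(x)$ are positive, so $\pi=\pi'$.

**Step 3. Fixed point and limit.** Payoffs are continuous and $\Pi$ is compact, so the single-valued best-response map $B^\varepsilon:\Pi^N\to\Pi^N$ is continuous. By Brouwer's theorem it has a fixed point $\boldsymbol\pi^\varepsilon$. For a fixed network, payoffs are jointly continuous in $(\varepsilon,\boldsymbol\pi)$, including at $\varepsilon=0$. Any limit point of $\boldsymbol\pi^\varepsilon$ as $\varepsilon\downarrow0$ is therefore a Nash equilibrium of the original game. ∎

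## 4 Non-existence Results

### 4.1 Two contractive games without equilibrium

In the following games, a player chooses what one of her future states will signal about the population. Two opposite meanings are equally valuable, while their average is worthless. This resembles the nonconcavity of the value of information [14]. A small cyclic interaction then prevents the players from settling on a meaning.

**Theorem 4.1.** *In each of the following cases there is a model satisfying A, with ten states and $T=5$, whose game on the complete network has no Nash equilibrium for any $N\ge3$.*

*(a) The kernel belongs to any prescribed non-quasi-analytic class $C^M$. In particular, B holds.*

*(b) The transition probabilities are restrictions of entire functions, and C holds with $k_0=0$.*

*With the graphon $G\equiv1$, both models satisfy Assumptions 1–7 and 9 of [1] and the contraction condition of [1, Theorem 4.2]. In particular, they have a unique GMFE flow and aggregate.*

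*Proof.* **Step 1. The model.** In case (a), set $\beta=1$. Choose an even function $h:\mathbb R\to[0,1]$ with $|h^{(m)}|\le L^{m+1}M_m$, such that $h(z)=0$ for $|z|\le1/4$ and $h(z)=1$ for $|z|\ge1/3$. Such a function is obtained by mollifying an indicator, because a non-quasi-analytic class contains probability densities with arbitrarily small support [10, Theorem 1.3.5]. In case (b), set $\beta=0$ and $h\equiv1$.

Let $0<p\le1/20$, and put
$$
\kappa=\frac{40}{\sqrt p},\qquad \mathcal A=\mathcal Z=[-1,1],\qquad A=\begin{pmatrix}1&-2\\2&1\end{pmatrix}.
$$
The states are $+,-,o,\partial,c_1,c_2$ and the four pairs $(k,\sigma)\in\{1,2\}\times\{\pm1\}$. The initial law is uniform on $\{+,-,o\}$.

The interaction functions do not depend on the action. Their only nonzero values are
$$
\varphi_t(\pm)=\pm1\quad(t=0,1,2),\qquad \varphi_{2+k}\big((k,\sigma)\big)=\sigma.
$$
States stay unchanged, with two exceptions.

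- At $t=0$, state $o$ moves to each pair $(k,\sigma)$ with probability $p\,h(z)$, and otherwise to $\partial$.
- At $t=1$, state $(k,\sigma)$ stays with probability $p(\beta+1+a)$, moves to $c_k$ with probability $p(\beta+1+a)(1+\sigma\sin z)$, and otherwise moves to $\partial$.

The rewards are $r_T=0$ and $r_t=p(-a^2/2+e_t)$, where the only nonzero terms $e_t$ are
$$
e_1\big((k,\sigma),a,z\big)=-a-\tfrac12,\qquad e_2(c_k,a,z)=\kappa a\sin z,\qquad e_{2+l}\big((k,\sigma),a,z\big)=\sigma A_{kl}z\quad(l=1,2).
$$

The kernel is affine in $a$, so A holds with $\lambda=p$. In case (a), the formulas define a kernel of class $C^M$ on $(-3/2,3/2)\times\mathbb R$. In case (b), C holds with $\widetilde P_t(\cdot\mid x,a,z)=P_t(\cdot\mid x,a,0)$, since $|\sin z|\le\sin1<1$ on $\mathcal Z$.

**Step 2. The payoffs.** For a policy $\pi$, define
$$
\alpha_{k\sigma}=1+\pi_1\big((k,\sigma)\big)\in[0,2],\qquad b_k=\pi_2(c_k),\qquad \xi=(\alpha_{k+}-\alpha_{k-})_{k=1,2}\in\mathbb R^2.
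$$
Every other entry of $\pi$ affects only its owner's cost $pa^2/2$. Setting these entries to zero turns an equilibrium into an equilibrium, so we assume that they vanish.

Let $\Theta=N^{-1}\sum_j\varphi_0(X^j_0)$. Every player starting at $o$ has aggregate $\Theta$ at times $0,1,2$. Given $\mathbf X_0$, the players therefore move independently. Put
$$
\chi=p\,\mathbb E\big[\mathbf 1_{X^1_0=o}h(\Theta)\big],\qquad
v=\frac p\chi\,\mathbb E\big[\mathbf 1_{X^1_0=o}h(\Theta)\sin^2\Theta\big],\qquad
\chi'=\frac{p^4}N\,\mathbb E\big[\mathbf 1_{X^1_0=X^2_0=o}h(\Theta)^2\big].
$$
These numbers are positive for $N\ge3$: if players $1,2$ start at $o$ and all others start at $+$, then $\Theta\in[1/3,1]$.

On the event $\{X^i_0=o\}$ the law of $\Theta$ is symmetric, so terms odd in $\Theta$ have mean zero. Adding the rewards at times $1$ and $2$, and then those at times $3$ and $4$, gives
$$
\frac{J^i}p=\chi\sum_{k=1}^2U(\alpha^i_{k+},\alpha^i_{k-},b^i_k)+\chi'\sum_{j\ne i}\xi^i\cdot A\xi^j,\tag{5}
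$$
where
$$
U(\alpha_+,\alpha_-,b)=-\frac{\alpha_+^2+\alpha_-^2}2+p\kappa v(\alpha_+-\alpha_-)b-\frac p2(2\beta+\alpha_++\alpha_-)b^2.
$$

Clearly $U\le0$ when $\alpha_+=\alpha_-$. We claim that $\max U>0$.

In case (a), $v\ge\sin^2(1/4)>1/20$, so $(p\kappa v)^2>2p$. The quadratic part of $U(\alpha,0,b)$ is $-\alpha^2/2+p\kappa v\alpha b-pb^2$, which is then positive along some ray in the positive quadrant. Hence $U>0$ on that ray near the origin.

In case (b), fix $0<b<\min\{1,2\kappa v\}$. Then $U(\alpha,0,b)=\alpha pb(\kappa v-b/2)-\alpha^2/2$ is positive for small $\alpha>0$.

**Step 3. There is no equilibrium.** Suppose there is one. Player $i$ does not gain by copying the policy of player $j$, and conversely. Adding these two inequalities in (5) gives
$$
0\le(\xi^i-\xi^j)\cdot A(\xi^j-\xi^i)=-|\xi^i-\xi^j|^2.
$$
Thus all players have the same vector $\xi$.

Next let one player switch to
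$$
(\alpha'_{1\sigma},b'_1)=(\alpha_{2,-\sigma},-b_2),\qquad(\alpha'_{2\sigma},b'_2)=(\alpha_{1\sigma},b_1).
$$
The first sum in (5) is unchanged, and her vector becomes $\xi'=(-\xi_2,\xi_1)$. Since $A\xi=\xi+2\xi'$, she gains $p\chi'(N-1)|\xi|^2$. Hence $\xi=0$.

Every payoff is now at most $0$. But a deviating player can obtain $2p\chi\max U>0$, a contradiction.

**Step 4. The hypotheses of [1].** We use the notation of that paper. Extend the coefficients to $z\in\mathbb R$ by the same formulas, truncating $z$ to $[-1,1]$ in $e_3$ and $e_4$. They are bounded, Lipschitz and independent of the label. The complete networks converge to $G\equiv1$.

Since $\partial^2_{aa}P_t=0$, the constant $C_P$ can be taken arbitrarily small, and Assumption 3 of [1] holds with $\epsilon_r=p/2$. Likewise $L_\varphi$ can be taken arbitrarily small, with $C_\varphi=1$. This gives Assumption 6 of [1] and reduces the contraction condition to $|\mathcal X|\max\{K_{V,Z},K_{\mu,Z}\}<1$.

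As $p\downarrow0$, the constants $C_r,L_{r,Z},L_{f,Z}$ are $O(\sqrt p)$, and $L_{P,Z},L_{P,a},L_{f,V}$ are $O(p)$. The formulas of [1, Appendix A] give $L_{a,Z}=L_{f,Z}/\epsilon_r=O(p^{-1/2})$ and $L_{a,V}=L_{f,V}/\epsilon_r=O(1)$, and then
$$
\begin{aligned}
K_{V,Z}&=O(L_{r,Z}+L_{P,Z}C_r)=O(\sqrt p),\\
K_{\mu,Z}&=O\big((L_{P,Z}+L_{P,a})(1+L_{a,Z}+L_{a,V}K_{V,Z})\big)=O(\sqrt p).
\end{aligned}
$$
It remains to fix $p$ small enough. This choice does not depend on $N$. ∎

**Remark 4.2.** Randomized Markov policies do not restore existence. In these models, replacing a random action by its mean preserves the law of the states and does not lower its owner's payoff. A randomized equilibrium would thus produce a deterministic one. There is also no conflict with the approximate equilibria of [1, Theorem 5.4]. In case (a), for instance, all relevant decisions are made on the event $|\Theta|>1/4$, whose probability is exponentially small in $N$.

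### 4.2 The smoothness threshold

**Theorem 4.3.** *For a positive log-convex sequence $M$, the following are equivalent.*

*(i) The class $C^M$ is quasi-analytic.*

*(ii) Every model satisfying A with a kernel of class $C^M$ has a Nash equilibrium on all networks of sufficiently large scale.*

*(iii) Every such model has a Nash equilibrium on the complete network for at least one $N\ge3$.*

*Proof.* Proposition 3.2 and Theorem 3.7 show that (i) implies (ii). Clearly (ii) implies (iii). Theorem 4.1(a) shows that (iii) implies (i). ∎

By Theorem 4.1(b), the requirement that the extended entries remain nonnegative cannot be removed from the definition of $C^M$, even in the analytic class.

## 5 Exact Equilibria and the Graphon Limit

Let $n=N$ and $I=[0,1]$. Consider networks whose step graphons $G_N$ converge to a graphon $G$ in the operator norm $\|\cdot\|_{\infty\to1}$. We do not assume that $G$ is continuous. Set
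$$
\mathbb L=L^2(I)^{\mathcal T},\qquad\delta_N=\eta_N+\|G_N-G\|_{\infty\to1}^{1/2}.
$$
For a profile $\boldsymbol\pi$, let $\bar Z(\boldsymbol\pi)\in\mathbb L$ equal $\bar z^i$ on $I_i=((i-1)/N,i/N]$.

Let $\Phi_t(\pi,\mathbf z)$ be the mean of $\varphi_t(X_t,\pi_t(X_t))$ for a single player using $\pi$ against the deterministic path $\mathbf z$. This function is Lipschitz, and it depends on $\mathbf z$ only through $z_0,\dots,z_{t-1}$. We extend $\Phi_t$ and $\pi^{\mathbf z}$ to $\mathbf z\in\mathbb R^{\mathcal T}$ by projecting each coordinate onto $\mathcal Z$, and define
$$
\Gamma(Z)^u_t=\int_IG(u,v)\,\Phi_t(\pi^{Z^v},Z^v)\,dv.
$$
The map $\Gamma:\mathbb L\to\mathbb L$ is continuous. Its range is relatively compact, because $G$ is a compact operator and $\Phi_t$ is bounded. Its fixed points are exactly the GMFE aggregates [1, Theorem 2.4 and Remark 2.5].

The *index* of an isolated GMFE aggregate is its Leray–Schauder index as a fixed point of $\Gamma$. A unique GMFE aggregate has index $1$, since $\Gamma$ has bounded range.

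**Theorem 5.1.** *Suppose A–C hold.*

*(i) Every Nash equilibrium $\boldsymbol\pi$ of the $N$-player game satisfies $\|\bar Z(\boldsymbol\pi)-\Gamma(\bar Z(\boldsymbol\pi))\|\le C\delta_N$. Hence, along any sequence of equilibria with $N\to\infty$, the mean aggregates are relatively compact in $\mathbb L$ and accumulate only at GMFE aggregates.*

*(ii) If $\widehat Z$ is an isolated GMFE aggregate of nonzero index, then for all large $N$ there are Nash equilibria $\boldsymbol\pi^{(N)}$ with $\bar Z(\boldsymbol\pi^{(N)})\to\widehat Z$ in $\mathbb L$.*

*Proof.* **Step 1. Consistency.** For any profile, Proposition 3.4 gives $\mathbb E|Z^j_t(\mathbf X_t)-\bar z^j_t|\le C\eta_N$. By induction on $t$, the law of $X^j_t$ is within $C\eta_N$ of the law of a single player using $\pi^j$ against $\bar z^j$. Also $\|(G_N-G)\psi\|_2^2\le\|\psi\|_\infty^2\|G_N-G\|_{\infty\to1}$ for bounded $\psi$. Therefore
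$$
\Big\|\bar Z_t(\boldsymbol\pi)-\int_IG(\cdot,v)\,\Phi_t\big(\pi^{\lceil Nv\rceil},\bar Z^v(\boldsymbol\pi)\big)\,dv\Big\|_2\le C\delta_N.\tag{6}
$$

Given an equilibrium, replace each action at an unreached state by the Bellman action. This does not change $\bar Z$. Lemma 3.6 and (6) then give the inequality in (i). The rest of (i) follows from the continuity of $\Gamma$ and the relative compactness of its range.

**Step 2. A homotopy.** We work in the perturbed game of Theorem 3.7, with $N\ge n_0$ and $0<\varepsilon\le1/N$. The perturbation changes $\Phi_t$ and the Bellman policies by $O(\varepsilon)$. Hence (6) and Lemma 3.6 remain valid with the unperturbed $\Phi_t$ and $\pi^{\mathbf z}$.

For $Z\in\mathbb L$, let $Z_{[N]}$ be the step function obtained by averaging over each $I_i$. Let $S(Z)\in\Pi^N$ be the profile of Bellman policies against these averages. For $s\in[0,1]$, define on $\mathbb L\times\Pi^N$
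$$
\begin{aligned}
\Psi_s(Z,\boldsymbol\pi)&=\big((1-s)\Gamma(Z)+s\bar Z(\boldsymbol\pi),\ S(Z)\big),\\
\Psi_{1+s}(Z,\boldsymbol\pi)&=\big(\bar Z(\boldsymbol\pi),\ (1-s)S(Z)+sB^\varepsilon(\boldsymbol\pi)\big).
\end{aligned}
$$
This is a compact homotopy. We claim that its fixed points satisfy $\|Z-\Gamma(Z)\|=o(1)$ as $N\to\infty$, uniformly in $s$ and $\varepsilon$. Write $\bar Z=\bar Z(\boldsymbol\pi)$.

At a fixed point of $\Psi_s$, we have $Z-Z_{[N]}=(1-s)(\Gamma(Z)-\Gamma(Z)_{[N]})$. This is uniformly $o(1)$, since $\Gamma$ has relatively compact range. As $\boldsymbol\pi=S(Z)$, estimate (6) gives
$$
\|\bar Z_t-\Gamma(Z)_t\|_2\le o(1)+C\sum_{t'<t}\|\bar Z_{t'}-Z_{t'}\|_2\le o(1)+C\sum_{t'<t}\|\bar Z_{t'}-\Gamma(Z)_{t'}\|_2.
$$
Induction on $t$ yields $Z-\Gamma(Z)=s(\bar Z-\Gamma(Z))=o(1)$.

At a fixed point of $\Psi_{1+s}$, we have $Z=\bar Z$. By Lemma 3.3, a deviation of player $i$ changes $\bar z^i$ by $O(1/N)$. Lemma 3.6 then gives $B^\varepsilon(\boldsymbol\pi)=S(Z)+O(\eta_N)$ in every entry, so the same holds for $\boldsymbol\pi$. The claim follows from (6).

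**Step 3. The index.** Let $\mathcal U$ be an open ball around $\widehat Z$ whose closure contains no other fixed point of $\Gamma$. By compactness, $\|Z-\Gamma(Z)\|$ is bounded away from zero on $\partial\mathcal U$. For large $N$, the homotopy thus has no fixed point on $\partial\mathcal U\times\Pi^N$.

We use the fixed point index of compact maps on the closed convex set $\mathbb L\times\Pi^N$. It is invariant under such homotopies, it is unchanged by restriction to a closed convex set containing the range, and a nonzero index implies a fixed point [2, Section 11]. Deforming the second component of $\Psi_0$ to a constant shows that its index on $\mathcal U\times\Pi^N$ equals the index of $\widehat Z$.

Hence $\Psi_2$ has a fixed point in $\mathcal U\times\Pi^N$, that is, the perturbed game has an equilibrium with $\bar Z\in\mathcal U$. Letting $\varepsilon\downarrow0$ gives an equilibrium of the original game with $\bar Z$ in the closure of $\mathcal U$. The radius of $\mathcal U$ is arbitrarily small, which proves (ii). ∎

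## A Proofs of Propositions and Lemmas

### A.1 Proof of Proposition 3.2

Fix $(t,x)$ and write $P_y(a,z)=P_t(y\mid x,a,z)$.

Assumption B is Glaeser's inequality [7]. Since $P_y\ge0$ near $\mathcal A\times\mathcal Z$, there are $s_0,L_1>0$ with $0\le P_y-s|\nabla P_y|+L_1s^2/2$ on $\mathcal A\times\mathcal Z$ for $0\le s\le s_0$. After enlarging $L_1$, we may take $s=|\nabla P_y|/L_1$. This gives $|\nabla P_y|^2\le2L_1P_y$, so $\sqrt{P_y}$ is Lipschitz.

Now let the class be quasi-analytic. We use two classical theorems.

- *Denjoy–Carleman* [10, Theorem 1.3.8]. A function of a quasi-analytic class on an interval that vanishes to infinite order at one point vanishes identically. Restricting to segments extends this to rectangles. It also applies to derivatives, since shifting $M$ preserves log-convexity and the divergence of the series.
- *Malgrange preparation* [10, Theorem 7.5.5]. Let $R(a,z)$ be real and smooth, and let $R(a_0,\cdot)$ vanish to finite order $\ell$ at $z_0$. Near $(a_0,z_0)$, $R$ is the product of a nonvanishing smooth function and a real monic polynomial in $z$ of degree $\ell$. The coefficients are smooth in $a$, and the polynomial equals $(z-z_0)^\ell$ at $a=a_0$.

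By compactness, it suffices to construct $\widetilde P$ for $a$ near a given $a_0\in\mathcal A$. We set $\widetilde P_y=0$ for entries that vanish identically, and discard them.

**Step 1. Factorization.** By the Denjoy–Carleman theorem, there is a least $\nu_y$ with $\partial_a^{\nu_y}P_y(a_0,\cdot)\not\equiv0$. Taylor's formula gives $P_y=(a-a_0)^{\nu_y}R_y$, with $R_y$ smooth and $R_y(a_0,\cdot)=\partial_a^{\nu_y}P_y(a_0,\cdot)/\nu_y!$. By the same theorem, the zeros of $R_y(a_0,\cdot)$ in $\mathcal Z$ have finite order, so there are finitely many.

Apply the preparation theorem at each zero. Let $p_y$ be $(a-a_0)^{\nu_y}$ times the product of the resulting polynomials. Then
$$
P_y=p_ye_y\qquad\text{near }\{a_0\}\times\mathcal Z,
$$
where $e_y$ is continuous and nonvanishing. The coefficients of the polynomial $p_y(a,\cdot)$ are continuous in $a$.

Since $\sum_yP_y=1$, some $y_0$ has $\nu_{y_0}=0$. The polynomial $p_{y_0}(a,\cdot)$ is monic, and at $a_0$ all its complex roots lie in $\mathcal Z$. The polynomials $p_y(a_0,\cdot)$ have no common root in $\mathcal Z$, again because $\sum_yP_y=1$. They are therefore coprime, and $\sum_yb_y\,p_y(a_0,\cdot)=1$ for some real polynomials $b_y$.

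**Step 2. Normalization at $a_0$.** Approximate $e_y(a_0,\cdot)$ uniformly on $\mathcal Z$ by polynomials $\tilde e_y$, and set
$$
\theta_y=\tilde e_y+b_y\Big(1-\sum_{y'}\tilde e_{y'}\,p_{y'}(a_0,\cdot)\Big).
$$
Then $\sum_y\theta_y\,p_y(a_0,\cdot)=1$. The bracket tends to zero as the approximation improves, so we can arrange that $\theta_y/e_y(a_0,\cdot)\in[2/3,3/2]$ on $\mathcal Z$.

**Step 3. Normalization near $a_0$.** Let $s_a=\sum_y\theta_y\,p_y(a,\cdot)$. Multiplication by $s_a$ modulo the monic polynomial $p_{y_0}(a,\cdot)$ is a linear map on polynomials of degree less than $\deg p_{y_0}$. It is continuous in $a$ and equals the identity at $a_0$. For $a$ near $a_0$, we thus obtain polynomials $u_a,v_a$ of bounded degree with
$$
u_as_a+v_a\,p_{y_0}(a,\cdot)=1,\qquad u_a\to1,\quad v_a\to0\quad\text{as }a\to a_0.
$$
If $p_{y_0}=1$, simply take $u_a=1$. Define
$$
\widetilde P_y(a,\cdot)=(u_a\theta_y+\mathbf 1_{y=y_0}v_a)\,p_y(a,\cdot).
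$$
These polynomials have bounded degree and sum to one. For $a$ close to $a_0$, they satisfy $P_y/2\le\widetilde P_y\le2P_y$ on $\mathcal Z$. ∎

### A.2 Proof of Lemma 3.3

For product measures $\mu,\nu$, replacing one factor at a time gives $|\mu(g)-\nu(g)|\le\sum_k\|\mu_k-\nu_k\|_{\rm TV}\operatorname{osc}_kg$. Changing the state or the action of player $j$ changes $Z^k_t$ by at most $C\zeta_{kj}/n$. Hence it changes $K_tg(\mathbf x)$ by at most
$$
\operatorname{osc}_jg+\frac Cn\sum_k\zeta_{kj}\operatorname{osc}_kg.\tag{7}
$$
Taking the sum and the maximum over $j$, and using $\sum_j\zeta_{kj}\le n$, gives $[K_tg]\le C[g]$.

For profiles that differ in one policy, (7) gives $\|(K_t-K'_t)g\|_\infty\le C[g]/n$. The second assertion follows from the identity
$$
K_0\cdots K_{t-1}-K'_0\cdots K'_{t-1}=\sum_{s<t}K'_0\cdots K'_{s-1}(K_s-K'_s)K_{s+1}\cdots K_{t-1}.\qquad∎
$$

### A.3 Proof of Proposition 3.4

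A function on $\mathcal X^N$ has *degree at most $d$* if it is a sum of real functions of at most $d$ coordinates each. Let $\mathcal F_d$ be the set of nonnegative functions of degree at most $d$ that depend on at most $n^d$ coordinates. In this proof, constants may also depend on $d$. Since $n\ge2$, constant factors can be absorbed into $n^C$.

**Step 1. Product measures.** Let $\mu$ be a product measure, and let $F\in\mathcal F_d$ depend on the coordinates in $S_0$, with $|S_0|\le n^d$. Write $E_j$ for integration of the $j$th coordinate against $\mu_j$, and $F^R=\prod_{j\notin R}E_jF$.

Expand $\prod_{j\in S_0}\big((1-E_j)+E_j\big)F$. A product of more than $d$ distinct factors $1-E_j$ annihilates $F$. We obtain Hoeffding's decomposition [8], and from it a pointwise bound:
$$
F=\sum_{S\subset S_0,\,|S|\le d}\ \sum_{R\subset S}(-1)^{|S\setminus R|}F^R\ \le\sum_{S\subset S_0,\,|S|\le d}\ \sum_{R\subset S}F^R.\tag{8}
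$$
The last sum has at most $(2n^d+1)^d\le n^C$ terms. Each term is nonnegative, depends on at most $d$ coordinates, and has $\mu$-mean $\mu(F)$. This has two consequences.

First, if $\nu$ is a product probability measure with $\nu_j\le\Lambda\mu_j$ for all $j$, then $\nu(F^R)\le\Lambda^d\mu(F)$. Hence
$$
\nu(F)\le n^C\mu(F).\tag{9}
$$

Second, let $[g]\le1$, so that $\sum_j(\operatorname{osc}_jg)^2\le1/n$. Under any product measure, McDiarmid's inequality [13] bounds the probability that $g$ deviates from its mean by more than $s$ by $2e^{-2ns^2}$. Fixing the coordinates in $R$ moves the mean by at most $d/n$. Thus
$$
\mu\big(|g-\mu(g)|>s\mid x^R\big)\le2e^{-2n(s-d/n)_+^2}\le Ce^{-ns^2}.
$$
Multiplying by $F^R$, integrating, and using (8), we get
$$
\mu\big(F\,\mathbf 1_{|g-\mu(g)|>s}\big)\le n^Ce^{-ns^2}\mu(F).\tag{10}
$$

**Step 2. Induction on time.** We claim that for every $t$ and $d$ there are $C,c>0$ such that
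$$
\mathbb E\big[F(\mathbf X_t)\,\mathbf 1_{|g(\mathbf X_t)-\mathbb Eg(\mathbf X_t)|>s}\big]\le n^Ce^{-cns^2}\,\mathbb EF(\mathbf X_t)\tag{11}
$$
for all $F\in\mathcal F_d$, $[g]\le1$ and $s>0$. For $t=0$, this is (10).

Assume the claim at time $t$, for all $d$. The event in (11) at time $t+1$ is contained in $\mathcal E_1\cup\mathcal E_2$, where
$$
\mathcal E_1=\{|g(\mathbf X_{t+1})-K_tg(\mathbf X_t)|>s/2\},\qquad
\mathcal E_2=\{|K_tg(\mathbf X_t)-\mathbb EK_tg(\mathbf X_t)|>s/2\}.
$$
The contribution of $\mathcal E_1$ is bounded by applying (10) to the product measure $K_t(\mathbf X_t,\cdot)$.

For $\mathcal E_2$, define $\widetilde K_t$ like $K_t$, with $\widetilde P_t$ in place of $P_t$. By Assumption C and (9),
$$
n^{-C}\widetilde K_tF\le K_tF\le n^C\widetilde K_tF.
$$
The function $\mathbf x\mapsto\widetilde P_t(y\mid x^j,\pi^j_t(x^j),Z^j_t(\mathbf x))$ has degree at most $k_0+1$ and depends on at most $n+1\le n^2$ coordinates. Because $\widetilde P_t$ sums to one, applying $\widetilde K_t$ to a function of $d$ coordinates involves only $d$ such factors. Hence $\widetilde K_tF\in\mathcal F_{d'}$ with $d'=d(k_0+1)+2$.

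Since $[K_tg]\le C$ by Lemma 3.3, the induction hypothesis gives
$$
\begin{aligned}
\mathbb E\big[F(\mathbf X_{t+1})\mathbf 1_{\mathcal E_2}\big]&\le n^C\,\mathbb E\big[\widetilde K_tF(\mathbf X_t)\mathbf 1_{\mathcal E_2}\big]\\
&\le n^Ce^{-cns^2}\,\mathbb E\widetilde K_tF(\mathbf X_t)\ \le\ n^Ce^{-cns^2}\,\mathbb EF(\mathbf X_{t+1}).
\end{aligned}
$$
This proves (11).

**Step 3. Integration.** Take $F=\mathbf 1_{x^i=x}\in\mathcal F_1$ in (11), and use
$$
\int_0^\infty2s\min\{1,n^Ce^{-cns^2}\}\,ds=\frac{C\log n+1}{cn}.
$$
The result for general $g$ follows by scaling. ∎

### A.4 Proof of Lemma 3.5

We have $|W_t|\le(T-t+1)C_r$ and $W_t(\mathbf x)=r_t(x^i,\pi_t(x^i),Z^i_t(\mathbf x))+K_tW_{t+1}(\mathbf x)$. Backward induction with (7) gives
$$
\sum_j\operatorname{osc}_jW_t\le C,\qquad\max_{j\ne i}\operatorname{osc}_jW_t\le C/n.\tag{12}
$$
For $y\in\mathcal X$, define $W^y_t(\mathbf x)=W_t(y,\mathbf x^{-i})$ and $w^y_t=K_tW^y_{t+1}$. By (12) and Lemma 3.3, the seminorms $[Z^i_t]$, $[W^y_t]$ and $[w^y_t]$ are at most $C$. Proposition 3.4, applied to the profile after the deviation, and Lemma 3.3 now give
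$$
\mathbb E'\Big[\mathbf 1_{X^i_t=x}\big(g(\mathbf X_t)-\mathbb Eg(\mathbf X_t)\big)^2\Big]\le C\eta_n^2\,m'_t(x),\qquad g\in\{Z^i_t,W^y_t,w^y_t\}.\tag{13}
$$
Here the functions $g$ are those of the original profile. Set $\overline W_t(y)=\mathbb EW^y_t(\mathbf X_t)$, so that $\mathbb Ew^y_t(\mathbf X_t)=\overline W_{t+1}(y)$.

(i) Fix $t$ and $\mathbf x$. When player $i$ uses $a$, let $z_j(a)$ be the aggregate of player $j$ and $p_j(a)$ the law of her next state. Then
$$
Q_t(\mathbf x,a)=f_t\big(z_i(a),\omega(a),x^i,a\big),\qquad\omega^y(a)=\int W_{t+1}(y,\cdot)\,d\bigotimes_{j\ne i}p_j(a),
$$
and $\|\omega(a)\|_\infty\le TC_r$.

The first two derivatives of $z_j$ are bounded by $C\zeta_{ij}/n$. For $j\ne i$, the first two derivatives of $p_j$ are therefore signed measures of total mass zero and norm at most $C\zeta_{ij}/n$. Each term in a derivative of $\omega^y$ contains such a measure, so we may bound $W_{t+1}$ in that term by its oscillation in the corresponding coordinate. By (12),
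$$
|\partial_a\omega^y|+|\partial^2_{aa}\omega^y|\le\frac Cn\Big(\sum_j\frac{\zeta_{ij}}n+\Big(\sum_j\frac{\zeta_{ij}}n\Big)^2\Big)\le\frac Cn.
$$
The chain rule and Assumption A give (i). Writing $w_t=(w^y_t)_y$, they also give
$$
q_t(\mathbf x)=\partial_af_t\big(Z^i_t(\mathbf x),w_t(\mathbf x),x^i,\pi_t(x^i)\big)+O(1/n).\tag{14}
$$

(ii) Let $\gamma=\partial_af_t(\bar z^i_t,\overline W_{t+1},x,\pi_t(x))$. By (13) and (14),
$$
\mathbb E'\big[\mathbf 1_{X^i_t=x}(q_t(\mathbf X_t)-\gamma)^2\big]\le C\eta_n^2\,m'_t(x).
$$
The case $\pi'=\pi$ shows that $|\bar q_t(x)-\gamma|\le C\eta_n$, and (ii) follows. ∎

### A.5 Proof of Lemma 3.6

Keep the notation of Section A.4 and write $V=V^{\bar z^i}$. We prove the lemma by backward induction, together with the estimate
$$
|\overline W_t(x)-V_t(x)|\le C\eta_n\qquad\text{whenever }m_t(x)>0.\tag{15}
$$
At time $T$, both functions equal $r_T$.

Assume (15) at time $t+1$, and let $m_t(x)>0$. Put $a=\pi_t(x)$ and $\phi=f_t(\bar z^i_t,V_{t+1},x,\cdot)$. Consider a vector $\mathbf x$ in the support of $\mathbf X_t$ with $x^i=x$.

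If $m_{t+1}(y)=0$, then $P_t(y\mid x,a,Z^i_t(\mathbf x))=0$. By Assumption B, the partial derivative of this entry in the action also vanishes. For such $y$, we may therefore replace $w^y_t(\mathbf x)$ by $V_{t+1}(y)$, both in (14) and in the identity $W_t(\mathbf x)=f_t(Z^i_t(\mathbf x),w_t(\mathbf x),x,a)$.

For the remaining $y$, we use (13) and the induction hypothesis. Applying (13) also to $Z^i_t$ and $W^x_t$, we obtain
$$
|\bar q_t(x)-\phi'(a)|\le C\eta_n,\qquad|\overline W_t(x)-\phi(a)|\le C\eta_n.\tag{16}
$$

Let $b=\pi^{\bar z^i}_t(x)$ be the maximizer of $\phi$. Strong concavity, the optimality of $b$, and (2) give
$$
\lambda|b-a|^2\le(b-a)\big(\phi'(a)-\phi'(b)\big)\le(b-a)\big(\phi'(a)-\bar q_t(x)\big)\le C\eta_n|b-a|.
$$
Hence $|b-a|\le C\eta_n$. Since $V_t(x)=\phi(b)$, the second estimate in (16) gives (15) at time $t$. ∎
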